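\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[a4paper]{geometry}
\newtheorem{defi}{Definition}[section]
\newtheorem{lem}[defi]{Lemma}
\newtheorem{theo}[defi]{Theorem}
\newtheorem{prop}[defi]{Proposition}
\newtheorem{rem}[defi]{Remark}
\newtheorem{assum}[defi]{Assumption}
\newenvironment{pf}{\par\noindent{\it Proof:}\ }{\hfill$\square$\par\medskip}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}
\title{Large Deviations for empirical correlation coefficients\\ under optimal moment conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove a large deviation principle for the empirical correlation matrix of an i.i.d.\ sample without exponential, or even polynomial, moments. For continuous marginals it suffices that all moments of $\log^+|X|$ be finite. No finite number of them is enough, and we find the necessary and sufficient condition on a continuous marginal for the principle to hold whatever the dependence. In the bivariate case the rate is given by an explicit formula. Partial, multiple and canonical correlations obey the principle when $X$ has a density and all polynomial moments; for the multiple correlation no finite number is enough. This rests on a form of Cram\'er's theorem for all Borel sets of $\R^k$, $k\ge3$: if hyperplanes have no mass and a moment of order $q$ is finite, the upper bound holds with the rate multiplied by $2q/(2q+k-2)$, and this factor is optimal. Bahadur exact slopes follow.
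\end{abstract}

\section{Introduction}
Pearson's coefficient $\rho=\Cov(X,Y)/\sqrt{\Var X\,\Var Y}$ is estimated from an i.i.d.\ sample $(X_i,Y_i)_{i\le n}$ by
\[
r_n=\frac{\sum_{i=1}^n(X_i-\bar X_n)(Y_i-\bar Y_n)}{\sqrt{\sum_{i=1}^n(X_i-\bar X_n)^2\sum_{i=1}^n(Y_i-\bar Y_n)^2}}\,.
\]
This statistic is bounded, does not depend on the origin and unit of either variable, and makes sense whether or not $\rho$ exists. We ask what is needed for it to satisfy a Large Deviation Principle (LDP). All LDPs below are full and have speed $n$.

For Gaussian samples the rate was found by Si \cite{Si}; see \cite{DGS} for realized correlations. Truong and Zani \cite{TZ} obtained sharp asymptotics in the spherical case, and in the Gaussian case for $|\rho|$ below a threshold $\rho_0$. They objected to the use of the contraction principle, because $r_n$ is not a continuous function of the empirical moments.

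For general laws there is a more serious obstacle. Cram\'er's theorem for $(X,Y,X^2,XY,Y^2)$ gives the upper bound on closed sets when $Ee^{t(X^2+Y^2)}<\infty$ for some $t>0$ (see \cite{DZ}). This excludes exponential, Poisson, lognormal and Student marginals. Without exponential moments the bound holds for compact sets and for convex sets \cite{BZ,Cs}, but it fails for some closed sets \cite{Di}, and $\{r_n\ge c\}$ is neither compact nor convex. On the other hand, Shao \cite{Sh} proved that large deviations of Student's statistic need no moment at all; see \cite{DS} for self-normalized sums of vectors. For $r_n$, such methods have given moderate deviations, for independent $X,Y$ with stretched exponential moments \cite{SZ}.

We show that the answer for $r_n$ lies strictly between those of Cram\'er and Shao. If $(X,Y)$ has a density and $E(\log^+|(X,Y)|)^q<\infty$ for every $q$, then for $0<c<1$
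\begin{equation}\label{Psi}
\lim_{n\to\infty}P(r_n\ge c)^{1/n}=\Psi(c):=\sup_{s>0,\,b\in\R}\ \inf_{t\ge0,\,a\in\R}
E\,e^{t[(1-c)(sX+Y-a)^2-(1+c)(sX-Y-b)^2]}\,.
\end{equation}
With only finitely many logarithmic moments the limit need not exist. For laws with a density, our results give the following conditions for the LDP. In each line, no finite number of the moments suffices.
\begin{center}
\begin{tabular}{l|l}
Statistic & Condition\\ \hline
Pearson coefficient, correlation matrix & all moments of $\log^+|X|$\\
Empirical mean in $\R^2$ & all moments of $\log^+|X|$\\
Multiple correlation & all moments of $|X|$\\
Empirical mean in $\R^k$, $k\ge3$ & all moments of $|X|$
\end{tabular}
\end{center}
The estimates are logarithmic; prefactors are not considered.

Our scheme is to cover an event by convex sets, each of which obeys the entropy bound at every $n$, and to count these sets. The bound for convex sets is due to Csisz\'ar \cite{Cs}. Coverings by half-spaces have been used for self-normalized sums \cite{Sh} and likelihood ratios \cite{Ko}. What is new here is the exact growth of the number of sets that are needed at infinity, and the fact that this number really affects the probability. For a correlation it is the number of orders of magnitude available to the ratio of the two standard deviations.

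Upper bounds for sets that are not closed were studied by Slaby \cite{Sl}, who gave counterexamples and proved the bound for all Borel sets under regularity conditions. Dinwoodie's counterexample \cite{Di} for closed sets is in $\R^3$. We know of no earlier one in the plane, and of no earlier bound in terms of polynomial or logarithmic moments.

Sections \ref{pearson} and \ref{other} present the results for Pearson coefficients and for other functions of the empirical moments. The remaining proofs are in Section \ref{proofs}. Section \ref{further} treats positivity of the rate, the Gaussian case and Bahadur slopes. The Appendix collects the classical tools.

\section{Pearson coefficients}\label{pearson}
Let $X_1,X_2,\dots$ be independent copies of $X=(X^{(1)},\dots,X^{(d)})$, $d\ge2$, with law $\mu$ and no constant coordinate. Let $s_{n,j}$ be the empirical standard deviation of coordinate $j$, with divisor $n$, and let $R_n$ be the empirical correlation matrix. Events concerning $R_n$ are understood to include $s_{n,j}>0$ for all $j$. The letter $C$ denotes constants that do not depend on $n$.

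Let $\mathcal P$ be the set of compactly supported probability measures on $\R^d$. Write $H(\nu)$ for the relative entropy of $\nu$ with respect to $\mu$, and $R(\nu)$ for its correlation matrix when this is defined. For $d=2$ we write $\rho(\nu)$ for the off-diagonal entry. On the compact set of correlation matrices, with the maximum norm, put
\begin{equation}\label{rate}
I(R)=\lim_{\eps\to0}\ \inf\{H(\nu):\ \nu\in\mathcal P,\ \|R(\nu)-R\|<\eps\}\,.
\end{equation}
This function is lower semicontinuous.

\subsection{LDP for $R_n$}
Consider the orders of magnitude of the ratios of standard deviations,
\[\ell_n=\big(\lfloor\log(s_{n,j}/s_{n,1})\rfloor\big)_{2\le j\le d}\,.\]
For each value of $\ell_n$ the upper bound holds uniformly, with no assumption.

\begin{prop}\label{local}
Let $\mu$ be arbitrary, $F$ closed and $0<b<\inf_FI$. There is a constant $C$ such that, for all $n$ and all $l\in\mathbb Z^{d-1}$,
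\[P(R_n\in F,\ \ell_n=l)\le Ce^{-bn}\,.\]
\end{prop}
The proof is in Section \ref{proofs}. It remains to count the values of $\ell_n$.

\begin{defi}
Let $\lambda$ be a law on $\R$. The outer shells are the sets $\{e^l\le|x|<e^{l+1}\}$, with integer index $l\ge0$. The inner shells at an atom $a$ are the sets $\{e^l\le|x-a|<e^{l+1}\}$, $l<0$. We call $\lambda$ \emph{tame} if
\[\sum_S\lambda(S)^{\eps}<\infty\quad\text{for every }\eps>0\,,\]
when $S$ runs over the outer shells, and also when it runs over the inner shells at any one atom.
\end{defi}
A continuous or integer-valued law is tame as soon as all moments of $\log^+|x|$ are finite, since the shell of index $l$ then has mass $O(l^{-q})$ for every $q$.

\begin{theo}\label{main}
If the marginals of $\mu$ are tame, then $(R_n)_n$ satisfies the LDP with rate function $I$. The lower bound holds for every $\mu$.
\end{theo}
\begin{pf}
A correlation matrix is a continuous function of the first and second moments wherever the variances are positive. The lower bound thus follows from Lemma \ref{convex}(b). The upper bound uses the next lemma, proved in Section \ref{proofs}.

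\begin{lem}\label{centre}
Let $x_1,\dots,x_n$ be a sample from any law $\lambda$ on $\R$, with empirical mean $\bar x$ and standard deviation $s$. Given $0<\eps<1$ and $b>0$, there are a finite set $A$ and constants $\delta,C>0$ with the following property. Outside an event of probability at most $Ce^{-bn}$, some $a\in A$ satisfies $|\bar x-a|\le\eps s$, and $a$ can be chosen to be an atom of $\lambda$ if $s<\delta$.
\end{lem}

Fix a closed set $F$ and $0<b<\inf_FI$, and apply the lemma to one coordinate with $\eps=1/2$. Outside the exceptional event, $s\le\max_i|x_i-a|\le2\sqrt n\,s$. It follows that
\begin{equation}\label{scale}
s\le1+\max_i|x_i|\le C\sqrt n\,s\qquad\text{if }s\ge\delta\,.
\end{equation}
Hence, when $s>0$, the number $\log s$ lies within $C\log n$ either of $0$ or of the index of a shell that contains a sample point. This shell is an outer one, or an inner one at an atom in $A$.

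Among these shells, call heavy those of mass at least $e^{-2bn}$. For every $\gamma>0$ there are at most $e^{2\gamma bn}\sum\lambda(S)^\gamma$ of them, so their number is $e^{o(n)}$. The others have total mass at most $e^{-bn}\sum\lambda(S)^{1/2}$. Therefore, outside an event of probability at most $Cne^{-bn}$, the vector $\ell_n$ lies in a deterministic set of $e^{o(n)}$ points. Summing Proposition \ref{local} over this set gives $P(R_n\in F)\le e^{-bn+o(n)}$.
\end{pf}

\subsection{Optimality of the condition}
\begin{theo}\label{converse}
Let $\lambda$ be a continuous law that is not tame. There is a pair $(X,Y)$ such that $Y$ has law $\lambda$, $X$ has a density, $Ee^{tX^2}<\infty$ for some $t>0$, and $(r_n)_n$ satisfies no LDP, with any rate function.
\end{theo}
Thus a continuous law is tame \emph{if and only if} the LDP holds for every vector having this law as one marginal and tame laws as the others. The proof is in Section \ref{proofs}.

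We can also say exactly how much of the rate can be lost with finitely many logarithmic moments. Put
\[\Delta=\max_{j,k}\log\frac{1+|X^{(j)}|}{1+|X^{(k)}|}\le\log(1+|X|)\,.\]

\begin{theo}\label{finite}
Suppose that the marginals are continuous and $E\Delta^q<\infty$ for some $q>0$. For every closed set $F$,
\[\limsup_{n\to\infty}\frac1n\log P(R_n\in F)\le-\frac q{q+d-1}\,\inf_FI\,.\]
The factor cannot be increased, even under the condition $E(\log^+|X|)^q<\infty$.
\end{theo}
\begin{pf}
Let $0<b<\inf_FI$. There are no atoms, so \eqref{scale} holds for all coordinates outside an event of probability at most $Ce^{-bn}$. It gives $\|\ell_n\|\le\max_i\Delta_i+C\log n$. By Markov's inequality and Proposition \ref{local}, for $t>0$,
\[P(R_n\in F)\le Cne^{-qtn}+Ce^{(d-1)tn-bn}\,.\]
Take $t=b/(q+d-1)$. Optimality is proved in Section \ref{proofs}.
\end{pf}
In particular, for continuous marginals the LDP holds when $\Delta$ has all moments. This covers every nondegenerate elliptical law without an atom at its centre, \emph{whatever its radial part}. Indeed, after translation, $\Delta\le\max_{j,k}\log|X^{(j)}/X^{(k)}|$, which depends only on the direction of $X$.

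\subsection{The bivariate rate}
\begin{theo}\label{formula}
If $(X,Y)$ has a density and tame marginals, then \eqref{Psi} holds for every $0<c<1$, and $\Psi$ is continuous on $]0,1[$.
\end{theo}
The proof is in Section \ref{proofs}. Replacing $Y$ by $-Y$ gives the limit for $P(r_n\le-c)$.

\section{Other functions of the empirical moments}\label{other}
Let $f:\R^d\to\R^k$ be continuous, with $k\ge2$. Put $W=f(X)$ and $\bar W_n=\frac1n\sum_if(X_i)$. Let $\Lambda(\alpha)=\log Ee^{\alpha\cdot W}$, with Legendre dual $\Lambda^*$.

\begin{assum}\label{hyp}
The law of $W$ gives no mass to any affine hyperplane.
\end{assum}

\subsection{Cram\'er's upper bound for Borel sets}
The level sets of $\Lambda^*$ may be unbounded. They are nevertheless uniformly stable under small translations and dilations.

\begin{lem}\label{stable}
Under Assumption \ref{hyp},
\[\Lambda^*(w)=\inf\Big\{H(\nu):\ \nu\in\mathcal P,\ \int f\,d\nu=w\Big\}\,.\]
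Moreover, for $0<b<b'$ there is $\delta>0$ such that $\Lambda^*(w)<b$ implies $\Lambda^*((1+s)w+u)<b'$ for all $s\in\R$ and $u\in\R^k$ with $|s|,|u|\le\delta$.
\end{lem}

\begin{prop}\label{cover}
Under Assumption \ref{hyp}, for $0<b<b'$ there is $C$ such that, for all $n$ and all $L\ge2$,
\[P\big(\Lambda^*(\bar W_n)\ge b',\ |\bar W_n|\le L\big)\le Ce^{-bn}\times
\begin{cases}\log L&\text{if }k=2,\\ L^{(k-2)/2}&\text{if }k\ge3.\end{cases}\]
\end{prop}
Both statements are proved in Section \ref{proofs}.

\begin{theo}\label{cramer}
Let Assumption \ref{hyp} hold and let $q>0$. Suppose that either
\begin{itemize}
\item $k=2$, $E(\log^+|W|)^q<\infty$ and $\theta=q/(q+1)$, or
\item $k\ge3$, $E|W|^q<\infty$ and $\theta=2q/(2q+k-2)$.
\end{itemize}
Then for every Borel set $A$,
\[\limsup_{n\to\infty}\frac1n\log P(\bar W_n\in A)\le-\theta\,\inf_A\Lambda^*\,.\]
The factor $\theta$ cannot be increased, even for closed sets and laws with a density.
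\end{theo}
\begin{pf}
Let $0<b<b'<\inf_A\Lambda^*$ and $t=\theta b/q$. Take $\log L=e^{tn}$ if $k=2$, and $L=e^{tn}$ if $k\ge3$. Then
\[P(|\bar W_n|>L)\le nP(|W|>L)\le Cne^{-\theta bn}\,,\]
and the bound of Proposition \ref{cover} is $Ce^{-\theta bn}$. Optimality is proved in Section \ref{proofs}.
\end{pf}
If the moment condition holds for all $q$, we obtain the full theorem of Cram\'er, with no closure in the upper bound. That bound therefore passes to the image of $\bar W_n$ under any measurable map.

\begin{rem}
Assumption \ref{hyp} cannot be omitted. Let $W$ be $0$ or $(1,\cos\Theta,\sin\Theta)$ with equal probabilities, where $\Theta$ is uniform. With probability at least $2^{-n}$, $\bar W_n=n^{-1}(1,\cos\varphi,\sin\varphi)$ for some $\varphi$. The linear forms $Mw_1-M'(w_1-w_2\cos\varphi-w_3\sin\varphi)$, with $M'\to\infty$ and then $M\to\infty$, show that $\Lambda^*$ is infinite at such a point.
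\end{rem}

\subsection{Partial, multiple and canonical correlations}
These coefficients are continuous functions of the empirical covariance matrix $S_n$ on the open cone of positive definite matrices. So are regression coefficients.

\begin{theo}\label{cov}
Suppose that $X$ has a density and $E|X|^q<\infty$ for all $q$. Let $T$ be a continuous map from the positive definite matrices to a metric space. Then $(T(S_n))_{n>d}$ satisfies the LDP. Its rate is given by \eqref{rate}, with $T(\Cov\nu)$ in place of $R(\nu)$.
\end{theo}
\begin{pf}
Let $f$ list the monomials of degrees one and two. Assumption \ref{hyp} holds because quadrics are Lebesgue-null. Every $\nu\in\mathcal P$ with $H(\nu)<\infty$ has a positive definite covariance. Theorem \ref{cramer} and Lemma \ref{stable} give the upper bound, and Lemma \ref{convex}(b) gives the lower bound.
\end{pf}

\begin{theo}\label{multiple}
For every $q>0$ there is a law on $\R^3$, with a density and a finite moment of order $q$, for which the empirical multiple correlation of the first coordinate with the other two satisfies no LDP.
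\end{theo}
The proof is in Section \ref{proofs}. For this law $R_n$ satisfies the LDP, by Theorem \ref{main}, and the multiple correlation is a function of $R_n$. So a discontinuity of the kind pointed out in \cite{TZ} can destroy the LDP of a classical coefficient.

\section{Proofs}\label{proofs}
We often use the following consequence of Cantelli's inequality. If a law has mean $m$ and standard deviation $\sigma$, and an interval $D$ has mass at least $1-\gamma\ge1/2$, then
\begin{equation}\label{cantelli}
\operatorname{dist}(m,D)\le\sigma\sqrt{2\gamma}\,.
\end{equation}

\subsection{Proof of Lemma \ref{centre} and Proposition \ref{local}}
For any set $D$ and any $0<\beta<1$,
\begin{equation}\label{binom}
P(\#\{i:x_i\in D\}\ge\beta n)\le\big(2\lambda(D)^\beta\big)^n\,.
\end{equation}
Let $\beta=\eps^2/20$. Using quantiles, choose $a_1<\dots<a_m$, $m\ge2$, such that each of the $m+1$ complementary open intervals $D$ has $2\lambda(D)^\beta\le e^{-b}$. Outside an event of probability at most $(m+1)e^{-bn}$, each of them holds fewer than $\beta n$ sample points. Put $\delta=\frac12\sqrt\beta\min_i(a_{i+1}-a_i)$. Let $A$ consist of the $a_i$ and a finite $(\eps\delta/2)$-net of $[a_1,a_m]$.

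By \eqref{cantelli}, $\bar x$ is within $\eps s/2$ of $[a_1,a_m]$. This settles the case $s\ge\delta$. If $s<\delta$, the interval $\{|x-\bar x|\le s/\sqrt\beta\}$ holds at least $(1-\beta)n$ sample points. It meets at most one $a_i$ and two of the open intervals. So at least $(1-3\beta)n$ sample points equal the same $a_i$, which is then almost surely an atom. By \eqref{cantelli}, $|\bar x-a_i|\le\eps s$. This proves the lemma.

We turn to the proposition. By compactness of $F$, there is $0<\eps\le1/4$ such that $H(\nu)\ge b$ whenever $R(\nu)$ is within $8\eps$ of $F$. Let $a\in\R^d$, $R\in F$, $u_1=1$ and $u_2,\dots,u_d>0$. Put $z_j=(x^{(j)}-a_j)/u_j$ and $v(\nu)=\int z_1^2\,d\nu$. Define the \emph{cell} $(a,u,R)$ by the conditions, for all $j,k$,
\[
v(\nu)>0\,,\qquad\Big|\int z_jz_k\,d\nu-R_{jk}\,v(\nu)\Big|\le\eps v(\nu)\,,\qquad\Big(\int z_j\,d\nu\Big)^2\le\eps v(\nu)\,.
\]
These conditions are convex in the first and second moments of $\nu$. They imply $|\Cov_\nu(z_j,z_k)/v(\nu)-R_{jk}|\le2\eps$, and hence $\|R(\nu)-R\|\le8\eps$. By Lemma \ref{convex}(a), the empirical measure lies in a given cell with probability at most $e^{-bn}$.

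Take $\eps'$ much smaller than $\eps$, and apply Lemma \ref{centre} with accuracy $\eps'$ to each coordinate. Suppose that no exceptional event occurs, that $R_n\in F$ and that $\ell_n=l$. We can then choose
\begin{itemize}
\item $a_j$ in a fixed finite set, within $\eps's_{n,j}$ of the empirical mean of coordinate $j$;
\item $\log u_j-l_j$ in a fixed finite net of $[0,1]$, with $|\log u_j-\log(s_{n,j}/s_{n,1})|\le\eps'$;
\item $R$ in a fixed finite net of $F$, with $\|R-R_n\|\le\eps'$.
\end{itemize}
The empirical means of $z_jz_k$ and $z_j$ are $s_{n,1}^2(R_{jk}+O(\eps'))$ and $O(\eps's_{n,1})$. So the empirical measure lies in the cell $(a,u,R)$. The number of choices depends neither on $n$ nor on $l$.\hfill$\square$

\subsection{Proof of Theorem \ref{converse}}\label{pfconv}
Up to a change of sign of $Y$, we have $\sum_{l\ge0}\lambda([e^l,e^{l+1}[)^\gamma=\infty$ for some $\gamma>0$. The $m$-th largest of these masses is then at least $m^{-2/\gamma}$ for infinitely many $m$. Taking $N=\lfloor m/2\rfloor$ and $Q=2/\gamma$, we find that for infinitely many $N$
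\begin{equation}\label{many}
\text{there are $N$ integers $l\ge N$ with }\lambda([e^l,e^{l+1}[)\ge N^{-Q-1}\,.
\end{equation}

We choose, in this order: a small $\eps>0$; a number $K_0$ with $\lambda([-K_0,K_0])\ge1-\eps^2$; a small $t>0$; a number $K\ge K_0$ with $\lambda([-K,K])\ge e^{-\eps t}$; and large, rapidly increasing integers $N_1,N_2,\dots$ satisfying \eqref{many}. We require that $e^{N_1}>2K$ and that the corresponding families of intervals be disjoint. In this subsection $C$ depends only on $Q$.

Put $n_j=\lfloor t^{-1}\log N_j\rfloor$ and $n_0=0$. Attach to $Y\sim\lambda$ a mark $\kappa\in\{0,1,\dots\}$ as follows. For each interval $D$ of the $j$-th family, $P(Y\in D,\kappa=j)=N_j^{-Q-1}$, and the remaining mass has mark $0$. Thus $P(\kappa=j)=N_j^{-Q}\le e^{-Qtn_j}$ for $j\ge1$. Let $U$ be uniform on $[-\sqrt3,\sqrt3]$ and independent of $(Y,\kappa)$, and set
\[X=U+\sqrt{n_\kappa}\,.\]
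Then $X$ has a density and $Ee^{QtX^2/2}<\infty$. The \emph{$j$-th approximation} is the pair obtained by resetting to $0$ all marks larger than $j$. Its law depends only on the first $j$ families. Fix $c_0=2^{-1/2}-\eps<c_1<c_2<2^{-1/2}$.

\medskip\noindent{\it Step 1: one marked observation.}
Take $n=n_j$. Suppose that the first observation has mark $j$ and that $|Y_i|\le K$ for $i\ge2$. Since $Y_1\ge e^{N_j}$, the normalized centred vector of the $Y_i$ is at distance $o(1)$ from $(1,0,\dots,0)$. Also $X_1\sim\sqrt n$, and $\sum(X_i-\bar X_n)^2\sim2n$ in conditional probability. Hence $r_n\to2^{-1/2}$ in conditional probability, and
\begin{equation}\label{step1}
\limsup_{n\to\infty}\frac1n\log P(r_n\ge c_2)\ge-(Q+\eps)t\,.
\end{equation}

\noindent{\it Step 2: the entropy is larger.}
We claim that, for $(X,Y)$ and for each approximation,
\begin{equation}\label{step2}
\nu\in\mathcal P,\quad\rho(\nu)\ge c_0\quad\Longrightarrow\quad H(\nu)\ge(Q+1-C\eps)t\,.
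\end{equation}
We may suppose $H(\nu)\le(Q+1)t$. By Pinsker's inequality, $\nu$ is then as close to $\mu$ in total variation as we wish, provided $t$ is small. Let $m$ and $\sigma$ be the mean and standard deviation of $Y$ under $\nu$, and put
\[\eta=\frac{Y-m}\sigma\,,\quad B=\{|Y|\le K_0\}\,,\quad O=\{X>\sqrt3\}\,,\quad G=O\cap\{8\eps\le\eta\le X/\eps\}\,.\]
Thus $O\subset B^c$ is the set of points with a nonzero mark. Let $V=\int_GX^2d\nu$ and $V'=\int_OX^2d\nu$.

On $B$ the measure $\mu$ is a product measure that depends neither on $t$ nor on the $N_j$. On affine functions of $Y$, the norm of $L^2(B,\mu)$ is equivalent to the supremum norm on $B$. Since $\int\eta^2d\nu=1$, it follows that $\sup_B|\eta|$ is bounded uniformly for small $t$. As $\int_BX\eta\,d\mu=0$, we get $|\int_BX\eta\,d\nu|\le\eps$ for small $t$. We also have $\nu(B^c)\le2\eps^2$.

By the Cauchy--Schwarz inequality, $B^c\setminus O$ contributes at most $C\eps$ to $\int X\eta\,d\nu$, and $G$ contributes at most $\sqrt V$. On $O\setminus G$ we have $X\eta\le8\eps X+\eps\eta^2$. Therefore
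\[\int X\eta\,d\nu\le\sqrt V+C\eps\sqrt{1+V'}\,.\]
Moreover $\int X^2d\nu\ge1-C\eps+V'$ and $|\int X\,d\nu|\le C\eps\sqrt{1+V'}$. Since $V\le V'$, we obtain $\rho(\nu)\le\sqrt{V/(1+V)}+C\eps$. Hence $V\ge1-C\eps$.

By \eqref{cantelli}, $|m|\le K_0+2\eps\sigma$. Since $Y\ge2K_0$ on $O$, it follows that $\eps\sigma\le Y\le4\sigma X/\eps$ on $G$. So, \emph{whatever the value of $\sigma$}, the points of $G$ with mark $j$ occupy at most $C\log(n_j/\eps)$ intervals of the $j$-th family. With $\tau=(Q+1-\eps)t$,
\begin{equation}\label{test}
\int e^{\tau X^2\one_G}\,d\mu\le1+C\sum_{j\ge1}N_j^{-Q-1}\log(n_j/\eps)\,e^{\tau(\sqrt{n_j}+\sqrt3)^2}\le1+\eps t\,,
\end{equation}
because the $j$-th term is $N_j^{-\eps+o(1)}$ and the $N_j$ are large. By \eqref{DV}, $H(\nu)\ge\tau V-\eps t$. This proves \eqref{step2}.

\medskip\noindent{\it Step 3: intermediate sample sizes.}
Put $b=(Q+\frac12)t$ and consider the $j$-th approximation, in which $|X|\le M$ for some $M$. Let $s_X,s_Y$ be the empirical standard deviations. Each exceptional event below has probability $O(e^{-2bn})$. By Lemma \ref{centre} we may suppose $s_X,s_Y\ge\delta$. Given $\beta\le1/4$, by \eqref{binom} we may suppose that all but $\beta n$ of the $Y_i$ lie in a fixed interval $[-K',K']$. The Cauchy--Schwarz inequality then gives $\frac1n\sum|Y_i|\le2K'+2\sqrt\beta\,s_Y$, so that
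\[r_n\le\frac{4M}\delta\Big(\frac{K'}{s_Y}+\sqrt\beta\Big)\,.\]
For small $\beta$, the event $r_n\ge c_1$ thus confines $s_Y/s_X$ to a fixed compact subset of $]0,\infty[$. Proposition \ref{local} and \eqref{step2} give $P(r_n\ge c_1)\le e^{-bn}$ for all large $n$.

Choose such a sample size $m_j\ge j$. Then require the later $N_i$ to be so large that $m_jP(\kappa>j)\le e^{-bm_j}$. For the pair $(X,Y)$ itself we obtain $P(r_{m_j}\ge c_1)\le2e^{-bm_j}$. With \eqref{step1},
\[\liminf_{n\to\infty}\frac1n\log P(r_n>c_1)<\limsup_{n\to\infty}\frac1n\log P(r_n\ge c_2)\,.\]
This contradicts any LDP, because the closed set $[c_2,1]$ lies in the open subset $]c_1,1]$ of $[-1,1]$.\hfill$\square$

\subsection{Proof of optimality in Theorem \ref{finite}}
Let $q<q'<Q$ and $P(\log Y>u)=u^{-q'}$ for $u\ge1$. Then \eqref{many} holds with the integers of $[N,2N[$, and the pair constructed above has a logarithmic moment of order $q$. Take $F=[c_1,1]$. By \eqref{step1} and \eqref{step2}, a valid factor is at most $(Q+\eps)/(Q+1-C\eps)$. Letting $\eps\to0$ and $Q\to q$ settles the case $d=2$.

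For $d>2$, consider $(X,Y^{(2)},\dots,Y^{(d)})$. Given $\kappa$, the $Y^{(k)}$ are independent, and each has the conditional law of $Y$. Let
\[F=\{R:\ R_{12}\ge c_1,\ R_{2k}\ge1-\eps^2\text{ for }k\ge3\}\,.\]
Step 1 applies to $F$, after enlarging $K$. In Step 2, let $\eta_k$ be the standardization of $Y^{(k)}$, with $\eta=\eta_2$. If $R(\nu)$ is close to $F$, then $\|\eta_k-\eta\|_{L^2(\nu)}\le2\eps$. Add to the definition of $G$ the conditions $|\eta_k-\eta|\le\eta/2$ for all $k$. The part removed contributes at most $C\eps\sqrt{1+V'}$ to $\int X\eta\,d\nu$, so that still $V\ge1-C\eps$.

On the new set $G$, each of the $d-1$ variables $Y^{(k)}$ is confined to $C\log(n_j/\eps)$ intervals of the $j$-th family. So \eqref{test} and \eqref{step2} hold with $Q+d-1$ in place of $Q+1$, the constants now depending also on $d$.\hfill$\square$

\subsection{Proof of Theorem \ref{formula}}
Put $I_+(c)=\inf_{]c,1]}I=\inf\{H(\nu):\nu\in\mathcal P,\ \rho(\nu)>c\}$. We first show that $I_+(c)\le I(c)$. Let $I(c)<b<b'$, and take $\nu_i\in\mathcal P$ with $\rho(\nu_i)\to c$ and $H(\nu_i)<b$.

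Suppose that one of the two variances is bounded along a subsequence. Apply Lemma \ref{stable} to $W=(X,Y,X^2,XY,Y^2)$. We can lower this variance by a fixed $\delta$, leave the other four moments unchanged, and keep the entropy below $b'$. The correlation then exceeds $c$ for large $i$, so $I_+(c)\le b'$.

Otherwise both variances tend to infinity. Let $\xi_i,\eta_i$ be the standardizations of $X,Y$ under $\nu_i$. The $\nu_i$ are tight by \eqref{small}. By \eqref{cantelli}, $\xi_i$ and $\eta_i$ tend to $0$ uniformly on balls, and hence $\int(|\xi_i|+|\eta_i|)\,d\nu_i\to0$. Outside the region $c/4\le\eta_i/\xi_i\le4/c$ we have $\xi_i\eta_i\le\frac c4(\xi_i^2+\eta_i^2)$. So this region contributes at least $c/2-o(1)$ to $\int\xi_i\eta_i\,d\nu_i$.

Fix $c<c'<1$ and cover the region by finitely many sectors $\{u\le\eta_i/\xi_i\le u/c'\}$. The contribution of one of them, $\Gamma_i$, is bounded away from $0$. For a fixed large ball $B$, the measure $\nu_i(\cdot\mid B\cup\Gamma_i)$ therefore has correlation at least $c'-o(1)$. Since $\int_A\log\frac{d\nu_i}{d\mu}\,d\nu_i\ge-\mu(A)$ for every $A$, its entropy is at most
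\[\frac{b+\mu(B^c)}{\nu_i(B)}-\log\nu_i(B)\,.\]
This is less than $b'$ if $B$ is large. So again $I_+(c)\le b'$.

We have shown that $I_+(c)=\inf_{[c,1]}I$. The left side is right-continuous and the right side is left-continuous, so $I_+$ is continuous. By Theorem \ref{main}, $P(r_n\ge c)^{1/n}\to e^{-I_+(c)}$.

It remains to identify the limit. Let $g_{s,a,b}$ be the bracket in \eqref{Psi}. If $\rho(\nu)>c$, take $s^2=\Var_\nu Y/\Var_\nu X$ and $b=\int(sX-Y)\,d\nu$. For every $a$,
\[\int g_{s,a,b}\,d\nu\ge4(\rho(\nu)-c)\Var_\nu Y>0\,.\]
By \eqref{DV}, $\Psi(c)\ge e^{-H(\nu)}$. Hence $\Psi(c)\ge e^{-I_+(c)}$.

For the converse we may suppose $I_+(c)>0$. Fix $s$ and $b$, and put $U=\sqrt{1-c}\,(sX+Y)$ and $V=(1+c)(sX-Y-b)^2$. If $\Var_\nu U>\int V\,d\nu$, then
\[2s\Cov_\nu(X,Y)>c\,(s^2\Var_\nu X+\Var_\nu Y)\,,\]
and so $\rho(\nu)>c$. Therefore the convex set $\{\int(U,U^2-V)\,d\nu:\nu\in\mathcal P,\ H(\nu)<I_+(c)\}$ is disjoint from $\{(u,w):w>u^2\}$. By separation, it lies on or below a tangent to the parabola. This means that, for some $a$, $\int g_{s,a,b}\,d\nu\le0$ whenever $H(\nu)<I_+(c)$. The law of $g_{s,a,b}$ has no atom, so Lemma \ref{convex}(a) gives
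\[P\Big(\sum_ig_{s,a,b}(X_i,Y_i)\ge0\Big)\le e^{-nI_+(c)}\,.\]
By Theorem \ref{chernoff}, $\inf_{t\ge0}Ee^{tg_{s,a,b}}\le e^{-I_+(c)}$.\hfill$\square$

\subsection{Proof of Lemma \ref{stable} and Proposition \ref{cover}}
Let $J(w)$ be the infimum in the lemma. We first prove the stability property for $J$. By \eqref{small}, there is $p>0$ such that $H(\nu)<b$ and $\mu(A)\le p$ imply $\nu(A)\le1/4$. Choose $B=\{|f|\le K\}$ with $\mu(B^c)\le p$. By compactness and Assumption \ref{hyp}, there is $\gamma>0$ such that $\mu(B\cap\{|\phi(f)|\le\gamma\})\le p$ for every affine function $\phi$ whose vector of coefficients has norm one. Hence
\[\int_B\phi(f)^2\,d\nu\ge\gamma^2/2\qquad\text{whenever }H(\nu)<b\,.\]
In other words, the Gram matrix of $(1,f)$ in $L^2(B,\nu)$ has a uniformly bounded inverse.

Let $\nu\in\mathcal P$ satisfy $\int f\,d\nu=w$ and $H(\nu)<b$. There is an affine $\phi$, with coefficients $O(\delta)$, such that
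\[\int_B\phi(f)\,d\nu=-s\,,\qquad\int_Bf\,\phi(f)\,d\nu=u\,.\]
For small $\delta$, the measure $\nu'=(1+s+\phi(f)\one_B)\nu$ belongs to $\mathcal P$, and $\int f\,d\nu'=(1+s)w+u$. Its density with respect to $\nu$ is $1+O(\delta)$. Since $\int|\log\frac{d\nu}{d\mu}|\,d\nu\le b+1$, we get $H(\nu')\le b+C\delta<b'$.

The stability property implies that $J$ is lower semicontinuous. It is also convex, and its Legendre dual is $\Lambda$ by \eqref{DV}. Hence $J=\Lambda^*$, which proves the lemma.

\medskip
By Lemma \ref{convex}(a), the proposition follows once we cover $\{\Lambda^*\ge b'\}\cap[-L,L]^k$ by the stated number of convex Borel sets disjoint from $\{\Lambda^*<b\}$. Take $b<b_1<b_2<b'$, and $\delta<1$ that suits each consecutive pair in Lemma \ref{stable}. For the part in $[-1,1]^k$, a bounded number of cubes of diameter $\delta$ suffices.

The rest lies in $2k$ pyramids, all treated like $\{w:w_k=\max_i|w_i|\ge1\}$. Cut this pyramid into slabs $h\le w_k\le(1+\delta)h$, where $h=(1+\delta)^m\le L$. Project a slab onto its base $D=[-h,h]^{k-1}\times\{h\}$ by $\pi(w)=hw/w_k$. The set $D_1=D\cap\{\Lambda^*<b_1\}$ is convex. By stability under dilations, it contains $\pi(w)$ whenever $w$ is in the slab and $\Lambda^*(w)<b$. If $D_1$ is empty, we use the slab itself.

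Otherwise, apply Theorem \ref{dudley} in dimension $k-1$. It gives at most $Ch^{(k-2)/2}$ half-spaces $\Pi_i$ of the hyperplane $\{w_k=h\}$, each containing $D_1$, whose intersection lies within $\delta/2$ of $D_1$. The sets
\[\{w\text{ in the slab}:\ \pi(w)\notin\Pi_i\}\]
are convex, because the condition is a linear inequality in $w$. They are disjoint from $\{\Lambda^*<b\}$. If a point $w$ of the slab lies in none of them, then $\pi(w)$ is within $\delta$ of a point of $D_1$. Thus $\Lambda^*(\pi(w))<b_2$ and $\Lambda^*(w)<b'$, so these sets form the required covering.

Summing $Ch^{(k-2)/2}$ over the slabs gives $C\log L$ if $k=2$, and $CL^{(k-2)/2}$ if $k\ge3$.\hfill$\square$

\subsection{Proof of optimality in Theorem \ref{cramer}}
Take $Q>q$, a small $\eps>0$ and then a large $n_0$. Let $P(\kappa=n)=e^{-Qn}$ for $n\ge n_0$, and $\kappa=0$ otherwise. Put $W=\eps U+Z_\kappa$, where $U$ is uniform on the unit ball, $Z_0=0$, and $U$, $\kappa$ and the $Z_n$ are independent. With probability at least $e^{-(Q+\eps)n}$, the first of $n$ observations has mark $n$ and the others have mark $0$. In each case below $F$ is a closed set that contains $\bar W_n$ on this event, and the moment condition of order $q$ holds.

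For $k\ge3$, write $w=(w_1,w')$ and let $Z_n=(e^n,(e^n+n)\omega)$, with $\omega$ uniform on the unit sphere of $\R^{k-1}$. Let $F=\{|w'|-w_1\ge1-2\eps\}$ and $\tau=Q+\frac{k-2}2-\eps$. Given $w\in F$, put $v=w'/|w'|$ and $\alpha=\tau(-1,v)$. Since $P(1-v\cdot\omega\le u)\le Cu^{(k-2)/2}$,
\[Ee^{\alpha\cdot Z_n}=e^{\tau n}\,Ee^{-\tau(e^n+n)(1-v\cdot\omega)}\le Ce^{(Q-\eps)n}\,.\]
Hence $\Lambda(\alpha)\le C\eps$ when $n_0$ is large. Thus $\Lambda^*\ge Q+\frac{k-2}2-C\eps$ on $F$.

For $k=2$, let $Z_n=(\xi,\xi^2)$, with $\log\xi$ uniform on $[e^n,2e^n]$. Let $F$ be the set of points within $\eps$ of some $n^{-1}(s,s^2)$, where $n\ge n_0$ and $\log s\in[e^n,2e^n]$. For such a point $w$, put $\tau=Q+1-\eps$ and $\alpha=\tau n(2/s,-1/s^2)$. Then $|\alpha|\le1$ and $\alpha\cdot w\ge\tau-\eps$. Moreover
\[\alpha\cdot(\xi,\xi^2)=\tau n\big(1-(1-\xi/s)^2\big)\]
is at most $\tau n$, and it is at most $\eps$ unless $n^{-2}\le\xi/s\le2$. Only the mark $n$ can produce such a value of $\xi$, so this exception has probability at most $Ce^{-(Q+1)n}\log n$. Hence $\Lambda(\alpha)\le3\eps$, and $\Lambda^*\ge Q+1-5\eps$ on $F$.

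In both cases, let $\eps\to0$ and $Q\to q$.\hfill$\square$

\subsection{Proof of Theorem \ref{multiple}}
We follow Section \ref{pfconv}. Take $Q>\max(q,1)$, a small $\eps$, a small $t$, and then large, rapidly increasing integers $n_j$. Put $N_j=e^{tn_j}$ and $P(\kappa=j)=N_j^{-Q}$. Let $U_1,U_2,U_3$ be uniform on $[-\sqrt3,\sqrt3]$ and $\xi$ uniform on $[0,1]$, independent of each other and of $\kappa$. Define
\[(Y,Z_1,Z_2)=(U_1+\eps U_2,\,U_1,\,U_3)+\one_{\kappa\ge1}\,(\sqrt{n_\kappa},\,N_\kappa\xi,\,n_\kappa N_\kappa)\,.\]
This vector has a density and a moment of order $q$. One minus the squared multiple correlation is
\[D(\nu)=\min_\phi\frac{\int\phi^2\,d\nu}{\Var_\nu Y}\,,\qquad\phi=Y-\beta_0-\beta_1Z_1-\beta_2Z_2\,.\]
Write $D_n$ for its empirical value.

Let $n=n_j$, and suppose that the first observation has mark $j$ and the others have mark $0$. Take $\beta_0=0$ and $\beta_1=1$, and choose $\beta_2=O(1/n)$ so that $\phi$ vanishes at the first observation. In conditional probability, the mean square of $\phi$ tends to $\eps^2$ and the empirical variance of $Y$ tends to $2+\eps^2$. So \eqref{step1} holds for the event $\{D_n\le\eps^2/2\}$.

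Now let $\nu\in\mathcal P$ satisfy $D(\nu)\le\eps^2(1+\eps)/2$ and $H(\nu)\le(Q+1)t$. Let $\phi$ be the minimizer and $O=\{Y>4\}$. Applying \eqref{DV} to $\frac12QtY^2\one_O$ gives $\int_OY^2d\nu\le6$. By Pinsker's inequality, for small $t$ and large $n_1$,
\[\int_{O^c}Y^2\,d\nu\le1+\eps\,,\qquad\int_{O^c}\phi^2\,d\nu\ge(1-\eps)\big(\eps^2+(1-\beta_1)^2\big)\,.\]
The second bound is uniform in $\phi$, because the law with mark $0$ is bounded and nondegenerate. It follows that $\int\phi^2d\nu\le5\eps^2$ and $\beta_1\ge1/2$.

Put $G=O\cap\{|\phi|\le Y\}$ and $V=\int_GY^2d\nu$. Since $\int_{O\setminus G}Y^2d\nu\le5\eps^2$,
\[(1-\eps)\eps^2\le\int\phi^2\,d\nu\le\tfrac12\eps^2(1+\eps)(1+\eps+V+5\eps^2)\,,\]
so $V\ge1-C\eps$. As $\beta_1\ge1/2$, the conditional probability of $G$ given the mark $j$ is at most $C\sqrt{n_j}/N_j$. Exactly as in \eqref{test}, we obtain $H(\nu)\ge(Q+1-C\eps)t$.

The same bound holds for each approximation. These have compact support, so Theorem \ref{cov} gives for each of them
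\[P\big(D_n\le\eps^2(1+\eps/2)/2\big)\le e^{-(Q+1/2)tn}\]
for large $n$. The inductive choice at the end of Step 3 now rules out any LDP.\hfill$\square$

\section{Further results}\label{further}
\subsection{Positivity of the rate}
Heavy tails may or may not make the rate vanish. What matters is whether both variables can be large together, with the same sign.

\begin{prop}\label{positive}
In the setting of Theorem \ref{formula}, suppose that the variances are finite and $\max(\rho,0)<c<1$. Put $\zeta=\min(X^2,Y^2)\one_{XY>0}$. Then $\Psi(c)<1$ if and only if $Ee^{t\zeta}<\infty$ for some $t>0$.
\end{prop}
\begin{pf}
If $\zeta$ has no exponential moment, then $\limsup\frac1n\log P(\zeta>Mn)=0$ for every $M$. Fix a ball $B$. For large $M$ and $n$, one observation with $\zeta>Mn$ and $n-1$ observations in $B$ give $r_n\ge c$. So $\Psi(c)\ge\mu(B)$, and hence $\Psi(c)=1$.

Conversely, suppose $Ee^{t\zeta}<\infty$, and let $\nu_i\in\mathcal P$ with $H(\nu_i)\to0$. Then $\nu_i\to\mu$ in total variation. The standard deviations $\sigma_i,\tau_i$ of $X,Y$ under $\nu_i$ have lower limits at least equal to those under $\mu$. By \eqref{cantelli}, the second moments are $O(\sigma_i^2)$ and $O(\tau_i^2)$. For $\eps>0$,
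\[\frac{XY}{\sigma_i\tau_i}\le\eps\Big(\frac{X^2}{\sigma_i^2}+\frac{Y^2}{\tau_i^2}\Big)+\frac{C\zeta}\eps\,.\]
By \eqref{DV}, $\limsup_i\int_{B^c}\zeta\,d\nu_i\le t^{-1}\log Ee^{t\zeta\one_{B^c}}$, which tends to $0$ as $B$ grows. Hence $\int XY\,d\nu_i\le E(XY)+o(\sigma_i\tau_i)$. The Cauchy--Schwarz inequality on $B^c$ gives $\int X\,d\nu_i=EX+o(\sigma_i)$, and likewise for $Y$. So $\limsup\rho(\nu_i)\le\max(\rho,0)<c$, which shows that $I_+(c)>0$.
\end{pf}
For two independent exponential or lognormal variables, for instance, $P(r_n\le-c)$ decays exponentially while $P(r_n\ge c)$ does not.

\subsection{Gaussian case}
Let $\mu=N(0,\Sigma)$ in $\R^2$, with unit variances and correlation $|\rho|<1$. At mean $m$ and covariance $S$, the dual of Lemma \ref{stable} is
\[\tfrac12\big[m'\Sigma^{-1}m+\operatorname{tr}(\Sigma^{-1}S)-2-\log\det(\Sigma^{-1}S)\big]\,.\]
For a given correlation $y$, the minimum is reached when $m=0$ and both variances equal $(1-\rho^2)/(1-\rho y)$. Therefore
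\[I(y)=\log\frac{1-\rho y}{\sqrt{(1-\rho^2)(1-y^2)}}\,.\]
So the rate of \cite{Si} remains valid in the nonconvex range $|\rho|>\rho_0$ left aside in \cite{TZ}. This special case can also be read from the exact density of $r_n$.

\subsection{Correlation test and Bahadur exact slope}
Consider the test that rejects for large $r_n$. Let the null hypothesis be a law satisfying the conditions of Theorem \ref{formula}, up to the origin and unit of each variable. The $p$-value is $G_n(r_n)$, where $G_n(c)$ is the null probability of $\{r_n\ge c\}$.

Under an alternative with finite variances and correlation $0<\rho_1<1$, we have $r_n\to\rho_1$ almost surely. Since $G_n$ is monotone and $\Psi$ is continuous, the exact slope in the sense of \cite{Ba} exists and equals
\[\lim_{n\to\infty}-\frac2n\log G_n(r_n)=-2\log\Psi(\rho_1)\,,\]
where $\Psi$ is computed under the null law. When that law has finite variances and is uncorrelated, Proposition \ref{positive} says exactly when the slope is zero.

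\appendix
\section{Appendix: entropy and convex sets}
For a measurable function $g$ that is bounded on compact sets, the Gibbs variational principle and monotone convergence give
\begin{equation}\label{DV}
\log\int e^g\,d\mu=\sup_{\nu\in\mathcal P}\Big\{\int g\,d\nu-H(\nu)\Big\}\,.
\end{equation}
Taking $g=\one_A\log(1/\mu(A))$ yields
\begin{equation}\label{small}
\nu(A)\log\frac1{\mu(A)}\le H(\nu)+\log2\,.
\end{equation}
The next lemma is classical \cite{BZ,Cs}. We include the proof because we need measures with compact support.

\begin{lem}\label{convex}
Let $f:\R^d\to\R^k$ be continuous and $\bar W_n=\frac1n\sum_if(X_i)$.
\begin{itemize}
\item[(a)] For every convex Borel set $A$ and every $n$,
\[P(\bar W_n\in A)\le\exp\Big(-n\inf\Big\{H(\nu):\ \nu\in\mathcal P,\ \int f\,d\nu\in A\Big\}\Big)\,.\]
\item[(b)] If $A$ is open, $\nu\in\mathcal P$ and $\int f\,d\nu\in A$, then $\liminf\frac1n\log P(\bar W_n\in A)\ge-H(\nu)$.
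\end{itemize}
\end{lem}
\begin{pf}
(a) Suppose that $\Omega=\{\bar W_n\in A,\ \max_i|X_i|\le K\}$ has positive probability. Given $\Omega$, all the $X_i$ have the same law $\nu\in\mathcal P$. The point $\int f\,d\nu=E(\bar W_n\mid\Omega)$ lies in $A$, because $A$ is convex and finite-dimensional. Superadditivity of the entropy with respect to a product measure gives $nH(\nu)\le-\log P(\Omega)$. Let $K\to\infty$.

(b) The event has $\nu^{\otimes n}$-probability tending to $1$. Apply \eqref{small} to $\nu^{\otimes n}$ and $\mu^{\otimes n}$.
\end{pf}

\begin{theo}[Chernoff; see \cite{Ba}]\label{chernoff}
For arbitrary i.i.d.\ real random variables $Z_i$,
\[\lim_{n\to\infty}P(Z_1+\dots+Z_n\ge0)^{1/n}=\inf_{t\ge0}Ee^{tZ_1}\,.\]
\end{theo}

\begin{theo}[Dudley \cite{Du}]\label{dudley}
Let $D$ be a nonempty convex subset of the unit ball of $\R^m$, and let $0<\eps<1$. There are at most $C_m\eps^{-(m-1)/2}$ closed half-spaces, each containing $D$, whose intersection lies within distance $\eps$ of $D$.
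\end{theo}

\end{document}
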